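# Sparse Iterates and Near-Optimal Pivot Bounds for the Parametric Simplex Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The parametric simplex method (PSM) computes the regularization path of the Dantzig selector. Pang, Vanderbei, Liu and Zhao (2017) showed that its dual iterates are sparse under a sparse eigenvalue condition, and that its primal iterates are sparse under an additional irrepresentable condition. They left the number of iterations unanalyzed. Let $s^*$ be the sparsity, $\kappa$ the sparse condition number and $d$ the dimension. We strengthen their theorem in three ways. (1) Without the irrepresentable condition, the primal and dual solutions together use at most $5(\kappa-1)^2s^*/\kappa$ irrelevant coordinates, which is optimal up to a constant factor. (2) If the cost and constraint weights are randomly perturbed by at most $\eta$, then for every admissible design PSM takes $O((\kappa s^*\log d/\eta)^{3/2}\sqrt\Lambda)$ expected pivots, where $\Lambda$ is the logarithmic range of the path. (3) The exponent $3/2$ of $s^*$ is optimal. Without the perturbation, PSM can take $2^{\Omega(s^*)}$ pivots under all the hypotheses of Pang et al.

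## 1 Introduction

Several estimators for sparse regression are linear programs that depend on a regularization factor. Given a design $X\in\mathbb R^{n\times d}$ and a response $y\in\mathbb R^n$, the Dantzig selector (Candes and Tao, 2007) solves
$$\min_\theta\|\theta\|_1\quad\text{s.t.}\quad\|X^\top(y-X\theta)/n\|_\infty\le\lambda.\tag{1.1}$$
The parametric simplex method lowers $\lambda$ continuously and pivots whenever the current basis ceases to be feasible. Related homotopies were proposed by James et al. (2009) and Asif and Romberg (2009). The running time depends on the size of the bases and on the number of pivots.

Pang et al. (2017, Theorem 3.5) address the size of the bases. They assume that the sparse condition number $\kappa$ of order $s^*+\tilde s$ satisfies $\tilde s\ge100\kappa s^*$, and they bound the dual support by $s^*+\tilde s$. Their bound on the primal support, which is $s^*$, also requires the irrepresentable condition. They observe experimentally that the number of pivots is roughly linear in the sparsity, but prove no bound on it.

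For the Lasso, support bounds without the irrepresentable condition are well known (Zhang and Huang, 2008; Belloni and Chernozhukov, 2013; Foucart et al., 2020). They use the fact that each selected variable has maximal correlation with the residual, which fails for (1.1). For a basic solution of (1.1), one can still bound the primal support by the number of tight constraints (see Asif and Romberg, 2009). This counting argument does not identify the correct dependence on $\kappa$.

Less is known about the number of pivots. Regularization paths of support vector machines and of the Lasso can be exponentially long (Gärtner et al., 2012; Mairal and Yu, 2012). The Lasso homotopy takes $s^*$ steps for noiseless data when the coherence is $O(1/s^*)$ (Donoho and Tsaig, 2008), a much stronger requirement than a sparse eigenvalue condition. Smoothed analyses perturb the matrix and give bounds polynomial in the ambient dimension (Spielman and Teng, 2004; Li and Singer, 2018; Bach and Huiberts, 2025; Sharma, 2026). Closest to our work are Kelner and Spielman (2006) and Bach et al. (2025), who keep the matrix fixed and randomize the right-hand side and the objective. Their bounds are also polynomial in the ambient dimension.

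We obtain the following results under weaker hypotheses than those of Pang et al.

- Every optimal primal and dual solution on the path has $O((\kappa-1)^2s^*/\kappa)$ irrelevant coordinates (Theorem 3.4).
- With slightly randomized weights, the expected number of pivots is $(\kappa s^*)^{3/2}$ up to logarithmic factors (Theorem 3.5). To our knowledge, this is the first pivot bound under sparse eigenvalue conditions alone that is polynomial in $s^*$ and $\log d$.
- The order of the support bound and the exponent of $s^*$ in the pivot bound are both optimal, and the randomization cannot be dropped (Section 4).

Several ideas in the proofs come from earlier work. Continuation in $\lambda$ as a way to control a support is due to Zhang and Huang (2008). Exponential perturbations as a way to lengthen edges are due to Kelner and Spielman (2006). Our use of Cauchy–Schwarz in Lemma B.2 parallels the trade-off between lengths and angles in Huiberts et al. (2025) and Bach and Huiberts (2025). The exponential example contains a deformed product in the style of Klee and Minty (1972) and Goldfarb (1983). The new ingredients are a joint primal–dual sparsity inequality, and a way of counting pivots that charges only the $O(\kappa s^*)$ nearly tight constraints.

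**Notations:** Absolute values and inequalities of vectors are entrywise, $\circ$ is the entrywise product, and $x_\pm=\max(\pm x,0)$. The all-one vector is $\mathbf 1$. For a matrix $A$, we write $A_{IJ}$ for a submatrix, $A_j$ for its $j$-th row and $\|A\|_2$ for its spectral norm. Logarithms are natural, and $d\ge2$.

## 2 Background

**Weighted Dantzig Selector:** Let $y=X\theta^*+\epsilon$, where $\theta^*$ has support $\mathcal S$ of size $s^*\ge1$, with complement $\overline{\mathcal S}$. Put
$$G=X^\top X/n,\qquad \xi=X^\top\epsilon/n,\qquad b=X^\top y/n=G\theta^*+\xi.$$
For positive weight vectors $u,w\in\mathbb R^d$, consider
$$\min_\theta\ w^\top|\theta|\quad\text{s.t.}\quad|b-G\theta|\le\lambda u.\tag{2.1}$$
The choice $u=w=\mathbf 1$ gives (1.1). After splitting $\theta$ into positive and negative parts, (2.1) is the parametric program of Pang et al. with $c=-(w,w)$, $\bar b=(u,u)$ and $\bar c=0$. Their algorithm therefore applies unchanged.

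Suppose that all weights lie in $[1-\eta,1+\eta]$. Then a solution of (2.1) is feasible for (1.1) at $(1+\eta)\lambda$. Its $\ell_1$ norm is at most $\frac{1+\eta}{1-\eta}$ times the optimum of (1.1) at $(1-\eta)\lambda$.

**Dual Program:** The dual of (2.1) is
$$\max_\mu\ b^\top\mu-\lambda u^\top|\mu|\quad\text{s.t.}\quad|G\mu|\le w.\tag{2.2}$$
The positive and negative parts of $\mu$ are the two multiplier vectors of Pang et al. A feasible pair $(\theta,\mu)$ is optimal if and only if
$$\mu_j(b-G\theta)_j=\lambda u_j|\mu_j|\quad\text{and}\quad\theta_j(G\mu)_j=w_j|\theta_j|\qquad\text{for all }j.\tag{2.3}$$

## 3 Homotopy Parametric Simplex Method with Random Weights

**Preliminaries:** A basis of the linear program is a tuple $B=(I,\alpha,J,\beta)$, where $G_{IJ}$ is square and invertible, $\alpha\in\{\pm1\}^I$ and $\beta\in\{\pm1\}^J$. Its primal and dual solutions are supported on $J$ and $I$, and are given by
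$$\theta_J=G_{IJ}^{-1}(b_I-\lambda\,\alpha\circ u_I),\qquad\mu_I=G_{JI}^{-1}(\beta\circ w_J).\tag{3.1}$$
The basis is primal feasible if $\beta\circ\theta_J\ge0$ and $|b-G\theta|\le\lambda u$. It is dual feasible if $\alpha\circ\mu_I\ge0$ and $|G\mu|\le w$. The first condition does not involve $w$, and the second does not involve $\lambda u$.

**Parametric Simplex Method:** PSM starts from $I=J=\emptyset$, which is optimal for large $\lambda$. It lowers $\lambda$ until a basic variable reaches zero, makes a dual simplex pivot, and repeats. The bases before and after a pivot are both optimal at the current $\lambda$ (Pang et al., 2017, Theorem 3.1). The method stops at a target $\lambda_N>0$. We denote its number of pivots by $P(u,w)$.

> **Algorithm 1** (PSM with random weights). Choose $\eta\in(0,1/12]$ and set $\eta_0=\eta/\log(2d)$.
> 1. Draw the $2d$ entries of $u$ and $w$ independently from the density proportional to $e^{-|x-1|/\eta_0}$ on $[1-\eta,1+\eta]$.
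> 2. Run PSM on (2.1) down to $\lambda_N$.

**Theory:** We use the two assumptions of Pang et al., with a smaller constant in the second.

**Assumption 3.1.** The target satisfies $\lambda_N\ge4\|\xi\|_\infty$.

If $\epsilon\sim N(0,\sigma^2I_n)$ and all $G_{jj}\le1$, this holds for $\lambda_N=8\sigma\sqrt{\log d/n}$ with probability at least $1-2/d$.

**Definition 3.2.** For an integer $\tilde s\ge1$, let $m=s^*+\tilde s$. Let $\rho_+$ and $\rho_-$ be the maximum and minimum of $x^\top Gx$ over unit vectors with at most $m$ nonzero entries. When $\rho_->0$, put $\kappa=\rho_+/\rho_-$.

**Assumption 3.3.** There is an integer $\tilde s$ for which $\rho_->0$ and $\tilde s\ge16\kappa s^*$.

The first theorem is deterministic and needs less than these assumptions.

**Theorem 3.4** (Joint Primal and Dual Sparsity). Let $0\le\nu<1$ and $\omega=\frac{1+\nu}{1-\nu}$. Suppose that
$$\|u-\mathbf 1\|_\infty+\|\xi\|_\infty/\lambda_N\le\nu,\qquad\|w-\mathbf 1\|_\infty\le\nu,\qquad\rho_->0,$$
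and that
$$\tilde s>K:=\frac{(1+\nu)^2}{(1-\nu)^4}\cdot\frac{(\kappa-1)^2}{\kappa}\,s^*.$$
Then for every $\lambda\ge\lambda_N$, every optimal pair $(\theta,\mu)$ satisfies
$$\big|(\operatorname{supp}\theta\cup\operatorname{supp}\mu)\setminus\mathcal S\big|\le K,\qquad\|\theta-\theta^*\|_2\le\frac{2\omega\sqrt{s^*}\lambda}{\rho_-},\qquad\|\mu\|_1\le\frac{2\omega^2s^*}{\rho_-}.$$

The proof is in Appendix A. For the ordinary Dantzig selector under Assumption 3.1, take $\nu=1/4$. Then $K\le5(\kappa-1)^2s^*/\kappa$, which replaces the bound $\tilde s\ge100\kappa s^*$ of Pang et al. and covers both supports at once. No irrepresentable condition, uniqueness or nondegeneracy is needed. For Algorithm 1, take $\nu=1/3$. Its output thus has the usual statistical rate for every draw of the weights.

**Theorem 3.5** (Number of Pivots). Fix any $X$ and $y$ satisfying Assumptions 3.1 and 3.3, and let $\Lambda=\log(1+2\|b\|_\infty/\lambda_N)$. Then Algorithm 1 satisfies
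$$\mathbb E\,P(u,w)\le225\left(\frac{\kappa s^*\log(2d)}{\eta}\right)^{3/2}\sqrt\Lambda,$$
where the expectation is over the weights only.

The proof is in Appendix B. A pivot needs a constant number of products with $X$ and $X^\top$ and an update of $G_{IJ}^{-1}$, so it costs $O(nd)$ arithmetic operations. For fixed $\eta$, the whole path therefore costs $nd(\kappa s^*)^{3/2}$ expected operations, up to logarithmic factors.

## 4 Worst-Case Examples

We now show in what sense these bounds are sharp. Each example specifies a positive definite $G$, which is realized by $n=d$ and $X=\sqrt n\,G^{1/2}$. Appending an identity block makes $d$ as large as desired. All eigenvalues are controlled, so the sparse eigenvalue assumptions hold for a suitable $\tilde s$.

**Support Size:** In the noiseless unweighted case, Theorem 3.4 has $K=(\kappa-1)^2s^*/\kappa$. This is within a factor of four of the truth, up to rounding.

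**Proposition 4.1.** Let $\kappa>1$ and let $k$ be an integer with $1\le k<\frac{(\kappa-1)^2}{4\kappa}s^*$. There are a noiseless instance of (1.1), with the spectrum of $G$ in $[1,\kappa]$, and a value of $\lambda$ at which the primal and dual solutions are unique and each has $k$ nonzero entries outside $\mathcal S$.

In particular, the stronger conclusion $\|\theta\|_0\le s^*$ cannot be kept once the irrepresentable condition is dropped.

**Necessity of the Perturbation:** The next example satisfies the irrepresentable condition in its strongest form. It persists under all admissible noise and under small changes of $u$.

**Theorem 4.2.** Let $0<\delta\le1/2$, $k\ge1$ and $\lambda_N=\delta/250$. There are $G$ and $\theta^*$ with
$$s^*\le7k/\delta^2,\qquad G_{jj}=1,\qquad\|G-I\|_2\le\delta,\qquad G_{\overline{\mathcal S}\mathcal S}=0,$$
such that the following holds. For every $\xi$ satisfying Assumption 3.1 and every $u$ with $\|u-\mathbf 1\|_\infty\le\delta/1000$, we have $\|b\|_\infty\le3$ and $P(u,\mathbf 1)\ge2^k$, however ties are broken.

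**Optimality of the Exponent:** No data-independent choice of weights near $\mathbf 1$ gives a nearly linear number of pivots on all admissible designs.

**Theorem 4.3.** For $0<\delta\le1/2$ there is $c_\delta>0$ such that the following holds for all sufficiently large $s^*$ and all $d\ge s^*$. For every distribution of $(u,w)$ on $[0.9,1.1]^{2d}$, there is a noiseless instance with $\|G-I\|_2\le\delta$, $G_{\overline{\mathcal S}\mathcal S}=0$, $\lambda_N=1/2$ and $\|b\|_\infty\le5s^*$ on which
$$\mathbb E\,P(u,w)\ge c_\delta\,(s^*/\log s^*)^{3/2}.$$

On these instances $\kappa\le3$ and $\Lambda=O(\log s^*)$. For fixed $\eta$ and $\delta$, Theorems 3.5 and 4.3 therefore match up to logarithmic factors. We do not claim that the dependence of the pivot bound on $\eta$ or $\kappa$ is optimal. The proofs are in Appendices C–E.

## A Proof of Theorem 3.4

Auxiliary notation is local to each appendix. For an optimal pair at $\lambda\ge\lambda_N$, put
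$$h=(\theta^*-\theta)/\lambda,\qquad f=Gh,\qquad g=G\mu.$$
Call $j$ *primal tight* if $|b-G\theta|_j=\lambda u_j$, and *dual tight* if $|g_j|=w_j$. Let $\mathcal T$ be the set of indices that are tight in either sense. By (2.3), $\mu$ is supported on primal tight indices and $\theta$ on dual tight indices.

Since $b-G\theta=\lambda f+\xi$, we have $|f_j|\ge1-\nu$ at primal tight indices. Also $|g_j|\ge1-\nu$ at dual tight indices. Feasibility and (2.3) give
$$\|f\|_\infty,\|g\|_\infty\le1+\nu,\qquad\mu_jf_j\ge(1-\nu)|\mu_j|\ \ (\text{all }j),\qquad-h_jg_j\ge(1-\nu)|h_j|\ \ (j\notin\mathcal S).\tag{A.1}$$
By symmetry of $G$ we have $\mu^\top f=h^\top g$. Together with (A.1), this yields
$$\|\mu\|_1+\|h_{\overline{\mathcal S}}\|_1\le\omega\|h_{\mathcal S}\|_1.\tag{A.2}$$
Call the pair *small* if $T_0=\mathcal S\cup\operatorname{supp}\theta\cup\operatorname{supp}\mu$ has at most $m$ elements.

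**Lemma A.1.** A small optimal pair satisfies $|\mathcal T\setminus\mathcal S|\le K$.

*Proof.* Choose $T_0\subseteq T\subseteq\mathcal S\cup\mathcal T$ with $|T|=\min(m,|\mathcal S\cup\mathcal T|)$. Let
$$\rho=\sqrt{\rho_+\rho_-},\qquad\tau=\frac{\kappa+1}{2\sqrt\kappa}\ge1,\qquad c=(\tau-1)\omega.$$
As in the proof of the Kantorovich inequality, $(G_{TT}-\rho_-I)(G_{TT}-\rho_+I)\preceq0$. Hence every $x$ supported on $T$ satisfies
$$\|(Gx)_T\|_2^2+\rho^2\|x\|_2^2-2\rho\tau\,x^\top Gx\le0.$$
Add this inequality for $x=h$ and for $x=\mu$, and add $2\rho c(\mu^\top f-h^\top g)=0$. We obtain
$$\sum_{j\in T}(\Psi_j+\Phi_j)\le0,\tag{A.3}$$
where
$$\Psi_j=f_j^2+\rho^2h_j^2-2\rho h_j(\tau f_j+cg_j),\qquad\Phi_j=g_j^2+\rho^2\mu_j^2-2\rho\mu_j(\tau g_j-cf_j).$$

Since $c(1-\nu)=(\tau-1)(1+\nu)$, (A.1) gives $\mu_j(\tau g_j-cf_j)\le|\mu_j||g_j|$. Thus $\Phi_j\ge0$ for every $j$. Moreover, $\Phi_j\ge g_j^2$ if $\mu_jg_j\le0$. In the same way, for $j\notin\mathcal S$ we have $\Psi_j\ge0$, and $\Psi_j\ge f_j^2$ if $h_jf_j\le0$.

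We claim that $\Psi_j+\Phi_j\ge(1-\nu)^2$ for $j\in T\setminus\mathcal S$.

- If $j$ is only primal tight, then $h_j=0$, so $\Psi_j=f_j^2$.
- If $j$ is only dual tight, then $\mu_j=0$, so $\Phi_j=g_j^2$.
- If $j$ is tight in both senses, then $(h_jf_j)(\mu_jg_j)=(\mu_jf_j)(h_jg_j)\le0$. One of the two factors on the left is nonpositive, so $\Psi_j\ge f_j^2$ or $\Phi_j\ge g_j^2$.

For $j\in\mathcal S$, minimizing over $h_j$ gives
$$\Psi_j\ge f_j^2-(\tau|f_j|+c|g_j|)^2\ge-(1+\nu)^2\big((\tau+c)^2-1\big).$$
Now $\tau+c-1=(1+\omega)(\tau-1)$ and $\tau+c+1\le(1+\omega)(\tau+1)$. Therefore (A.3) implies
$$|T\setminus\mathcal S|\le\omega^2(1+\omega)^2(\tau^2-1)s^*=K<\tilde s.$$
So $|T|<m$, which forces $T=\mathcal S\cup\mathcal T$. □

It remains to show that all optimal pairs are small. Call $\lambda\ge\lambda_N$ *good* if some optimal pair at $\lambda$ is small. By (2.3), every other optimal pair at that $\lambda$ is supported in the tight set of the small one. By Lemma A.1, it is small too.

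The vector $\theta^*$ is feasible for all $\lambda\ge\lambda_N$, so optimal $\theta$ are uniformly bounded. By (A.2), so are optimal $\mu$. Thus, if $\lambda_t\to\lambda$, any sequence of optimal pairs at $\lambda_t$ has a convergent subsequence. Its limit is optimal at $\lambda$ by (2.3).

A limit of small pairs is small, so the good set is closed. If $\lambda$ is good, then the tight sets along the subsequence are eventually contained in the tight set of the limit. By Lemma A.1 those $\lambda_t$ are good, so the good set is also relatively open. It contains all large $\lambda$, where $(0,0)$ is optimal. Hence it equals $[\lambda_N,\infty)$, and
$$|\mathcal T\setminus\mathcal S|\le K\quad\text{for every optimal pair at every }\lambda\ge\lambda_N.\tag{A.4}$$

Finally, $h$ has at most $m$ nonzero entries, so (A.1) and (A.2) give
$$\rho_-\|h\|_2^2\le(1+\nu)\|h\|_1\le(1+\nu)(1+\omega)\|h_{\mathcal S}\|_1\le2\omega\sqrt{s^*}\|h\|_2.$$
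This is the error bound. The bound on $\|\mu\|_1$ follows from (A.2). □

## B Proof of Theorem 3.5

We show that the path of $|\mu|$ is short, and that a constant fraction of its steps are long.

For $l=1,2$, let $p_l$ be the density proportional to $e^{-|x-1|/\eta_0}$ on $[1-l\eta,1+l\eta]$, and let $\bar P_l(x)=\int_x^\infty p_l$. Algorithm 1 uses $p_1$, and $p_2$ serves only for comparison. Whenever $\|u-\mathbf 1\|_\infty\le\eta$ and $\|w-\mathbf 1\|_\infty\le2\eta$, Theorem 3.4 applies with $\nu=1/3$, since $K\le9\kappa s^*<\tilde s$. So for $\lambda\ge\lambda_N$, tight sets have at most $m$ elements, and
$$\|\mu\|_1\le M:=8s^*/\rho_-.\tag{B.1}$$

**Nondegeneracy:** Fix a basis. By (3.1), its dual slacks and the entries of $\mu_I$ are nonzero linear forms in $w$, apart from the slacks that the basis sets to zero. For almost every $w$, none of these forms vanishes.

The primal basic variables are nonconstant affine functions of $r=\lambda u$. The two slacks of row $i$ sum to $2r_i>0$, so they cannot both vanish. Any other two basic variables that can vanish have linearly independent gradients. Their common zero set has codimension two, and almost every ray $\{\lambda u:\lambda>0\}$ misses it. Thus, for almost every $u$, at most one basic variable vanishes at each $\lambda>0$, and none vanishes identically.

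For such $u$ and $w$, the values of $\lambda$ at which a basis $B$ is primal feasible form either the empty set or an interval with nonempty interior. If $B$ is dual feasible, it is the only optimal basis on that interior. PSM visits these intervals in decreasing order.

Let $\mathcal B_u$ be the set of bases whose interval is nonempty and has lower endpoint $\lambda_B>\lambda_N$. Let $W_B$ be the set of $w$ for which $B$ is dual feasible. Then almost surely
$$P(u,w)=\sum_{B\in\mathcal B_u}\mathbb 1(w\in W_B).\tag{B.2}$$
For $w\in W_B$, let $\Delta_B\ne0$ be the change of $|\mu|$ in the pivot that leaves $B$.

We also need an identity for a convex function $V$ with finitely many affine pieces. A *wall* $F$ is a common facet of two of its cells. Across $F$, the gradient jumps by a vector of length $\Delta_F$ parallel to the unit normal $n_F$. Integrals over $F$ use surface measure.

**Lemma B.1.** For every Borel function $\phi\ge0$ and every coordinate $i$,
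$$\sum_F\Delta_F\,n_{F,i}^2\int_F\phi=\int\Big(\int\phi\ d_i(\partial_iV)\Big)\,dr_{-i},$$
where the inner integral is a Stieltjes integral in $r_i$.

*Proof.* When $r_i$ increases across $F$, the derivative $\partial_iV$ increases by $\Delta_F|n_{F,i}|$. Projection along coordinate $i$ multiplies the surface measure of $F$ by $|n_{F,i}|$. □

**Lemma B.2** (Total length). For almost every $w\in[1-2\eta,1+2\eta]^d$,
$$\mathbb E_u\sum_B\|\Delta_B\|_2\le M\sqrt{\frac{13\Lambda}{8\eta_0}},$$
where the sum is over $B\in\mathcal B_u$ with $w\in W_B$.

*Proof.* Let $V(r)$ be the value of (2.2) with $\lambda u$ replaced by $r>0$. It is convex and piecewise affine. Off the walls, its gradient is $-a(r)$, where $a(r)=|\mu|$ for an optimal $\mu$.

For almost every $u$, each pivot is a transversal crossing of a wall $F$ by the ray $\lambda u$, and the hyperplane of $F$ avoids the origin. At that pivot $\|\Delta_B\|_2=\Delta_F$, and convexity gives $u^\top\Delta_B=\Delta_F|n_F^\top u|>0$. By telescoping and (B.1),
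$$\sum_Bu^\top\Delta_B\le\tfrac{13}{12}M.\tag{B.3}$$

All pivots occur below $\lambda_0=\lambda_N+2\|b\|_\infty$. The map $(\lambda,r)\mapsto u=r/\lambda$ is injective on $(0,\infty)\times F$ and has Jacobian $\lambda^{-d}|n_F^\top u|$. With $\phi_\lambda(r)=\prod_i\lambda^{-1}p_1(r_i/\lambda)$, we obtain
$$\mathbb E_u\sum_B\frac{\|\Delta_B\|_2^2}{u^\top\Delta_B}\le\int_{\lambda_N}^{\lambda_0}\sum_F\Delta_F\Big(\int_F\phi_\lambda\Big)\,d\lambda.$$
Apply Lemma B.1 for each $i$ and integrate by parts in $r_i$. We have $a\ge0$ and $\|a\|_1\le M$ on the support of $\phi_\lambda$. Also $|p_1'|\le p_1/\eta_0$ inside the support of $p_1$, and $p_1(1-\eta)\le1/(2d\eta_0)$. For almost every $\lambda$, this gives
$$\sum_F\Delta_F\int_F\phi_\lambda\le\frac1\lambda\sum_{i=1}^d\Big(p_1(1-\eta)M+\frac{\mathbb E_u\,a_i(\lambda u)}{\eta_0}\Big)\le\frac{3M}{2\eta_0\lambda}.$$
The preceding expectation is therefore at most $3M\Lambda/(2\eta_0)$. Combine this with (B.3) by Cauchy–Schwarz. □

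**Lemma B.3** (Long steps). Let $\ell=\eta_0/(4\rho_+\sqrt{\kappa s^*})$, and let $\mathbb P_l$ be the law of $w$ with independent entries of density $p_l$. For almost every $u\in[1-\eta,1+\eta]^d$ and every $B\in\mathcal B_u$,
$$\mathbb P_1(w\in W_B)\le2e\,\mathbb P_2\big(w\in W_B,\ \|\Delta_B\|_2\ge\ell\big).$$

*Proof.* Assume that the left side is positive, and write $B=(I,\alpha,J,\beta)$. The leaving variable is determined by $u$ and $B$. It determines the unit direction $v$ in which the pivot moves $\mu$, as follows.

- If $\theta_{j_0}$ reaches zero, then $v$ is supported on $I^+=I$, with $(Gv)_{J\setminus j_0}=0$ and $\beta_{j_0}(Gv)_{j_0}<0$.
- If row $i_0\notin I$ becomes tight with sign $\alpha_{i_0}$, then $v$ is supported on $I^+=I\cup\{i_0\}$, with $(Gv)_J=0$ and $\alpha_{i_0}v_{i_0}>0$.

In particular, $v$ does not depend on $w$. The ratio test selects the largest $t$ for which $\alpha\circ(\mu+tv)_{I^+}\ge0$ and $|G(\mu+tv)|\le w$. This $t$ equals $\|\Delta_B\|_2$. All indices of $I^+$ are tight at $\lambda_B$, so $|I^+|\le m$.

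For $|U|\le m$ and any $x$, Cauchy–Schwarz for the form defined by $G$ gives
$$\|(Gx)_U\|_2^2\le\rho_+\,x^\top Gx.\tag{B.4}$$
Write $v=v^+-v^-$ with $v_i^\pm=\alpha_i(\alpha_iv_i)_\pm$. Then $v^-$ is supported on $I$, and $\|v^+\|_2^2+\|v^-\|_2^2=1$. Put $z_j=\ell\max(|Gv^+|_j,|Gv^-|_j)$. By (B.4), $\|z_U\|_2\le\ell\rho_+$ whenever $|U|\le m$. Hence
$$\|z\|_\infty\le\eta,\qquad\|z_U\|_1\le\eta_0\quad\text{if }|U|\le16\kappa s^*.\tag{B.5}$$

Change variables from $w_J$ to $\mu_I$ by (3.1). With $\mu$ supported on $I$,
$$\mathbb P_1(w\in W_B)=|\det G_{JI}|\int_{\alpha\circ\mu_I\ge0}\ \prod_{j\in J}p_1\big(\beta_j(G\mu)_j\big)\prod_{j\notin J}\bar P_1\big(|G\mu|_j\big)\,d\mu_I.\tag{B.6}$$
For such a $\mu$, let $\mu'=\mu+\ell v^-$, so that $\mu'+\ell v=\mu+\ell v^+$. Consider $w$ in the support of $\mathbb P_2$ with $w_J=\beta\circ(G\mu')_J$ and $w_j\ge|G\mu|_j+z_j$ for $j\notin J$.

Both $\mu'$ and $\mu'+\ell v$ satisfy the sign constraints and the constraints outside $J$. Inside $J$, the move affects only $j_0$, whose signed value decreases from $w_{j_0}$ by at most $\ell\rho_+<w_{j_0}$. So $w\in W_B$ and the step has length at least $\ell$. It follows that
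$$\mathbb P_2\big(w\in W_B,\|\Delta_B\|_2\ge\ell\big)\ge|\det G_{JI}|\int_{\alpha\circ\mu_I\ge0}\ \prod_{j\in J}p_2\big(\beta_j(G\mu')_j\big)\prod_{j\notin J}\bar P_2\big(|G\mu|_j+z_j\big)\,d\mu_I.\tag{B.7}$$

We compare the two integrands at a point where the one in (B.6) is positive. There $\mu$ is dual optimal at $\lambda_B$ for some $w\in[1-\eta,1+\eta]^d$, so $\mu^\top G\mu\le\frac{13}{12}M$. Let $U=\{j:|G\mu|_j\ge3/4\}$, which contains $J$. By (B.4), any subset of $U$ with at most $m$ elements has at most $\frac{16}9\cdot\frac{26}3\kappa s^*<16\kappa s^*<m$ elements. Hence $|U|\le16\kappa s^*$.

For $j\notin U$, we have $|G\mu|_j+z_j\le3/4+\eta\le1-2\eta$, so the factor in (B.7) equals one. For $j\in U$, we use
$$p_2(x+t)\ge\big(1-\tfrac1{2d}\big)e^{-|t|/\eta_0}\,p_1(x)\qquad(|t|\le\eta).$$
This holds because the normalizing constant of $p_1$ is $2\eta_0(1-\frac1{2d})$ and that of $p_2$ is at most $2\eta_0$. Integration gives the same inequality for $\bar P_2$ and $\bar P_1$. By (B.5), the ratio of the integrands is at least $(1-\frac1{2d})^de^{-1}\ge1/(2e)$. □

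To finish, sum Lemma B.3 over $B\in\mathcal B_u$ and use (B.2). Bound the number of steps of length at least $\ell$ by the total length divided by $\ell$. By Fubini's theorem and Lemma B.2,
$$\mathbb E\,P(u,w)\le\frac{2e}{\ell}\,M\sqrt{\frac{13\Lambda}{8\eta_0}}=64e\sqrt{\frac{13}8}\Big(\frac{\kappa s^*}{\eta_0}\Big)^{3/2}\sqrt\Lambda.$$
The constant is less than $225$. □

## C Proof of Proposition 4.1

Let $\mathcal K$ be a set of $k$ indices disjoint from $\mathcal S$, and put
$$p=\frac{2\kappa}{\kappa+1},\qquad q=\frac{\sqrt\kappa(\kappa-1)}{\kappa+1},\qquad r=\frac{\kappa^2+1}{\kappa+1}.$$
The matrix $\begin{pmatrix}p&q\\q&r\end{pmatrix}$ has eigenvalues $1$ and $\kappa$. Let $G$ act by this matrix on the orthonormal pair $\mathbf 1_{\mathcal S}/\sqrt{s^*}$, $\mathbf 1_{\mathcal K}/\sqrt k$, and as the identity on the orthogonal complement. Take $\theta^*=\mathbf 1_{\mathcal S}$.

The hypothesis says that $k/s^*<q^2/p^2$. So $b$ equals $p$ on $\mathcal S$ and equals $\lambda_0:=q\sqrt{s^*/k}>p$ on $\mathcal K$. For $\lambda$ slightly below $\lambda_0$, set
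$$\theta=(\lambda_0-\lambda)\mathbf 1_{\mathcal K}/r,\qquad\mu=\mathbf 1_{\mathcal K}/r.$$
The residual $b-G\theta$ equals $\lambda$ on $\mathcal K$ and is smaller in absolute value elsewhere. The vector $G\mu$ equals $1$ on $\mathcal K$, and equals $q\sqrt{k/s^*}/r<q^2/(pr)<1$ on $\mathcal S$. Thus the pair is feasible and satisfies (2.3).

By (2.3), every optimal pair is supported on $\mathcal K$ and satisfies the same equations there. Since $G_{\mathcal{KK}}$ is invertible, the optimal pair is unique. □

## D Proof of Theorem 4.2

**Construction:** Put $\gamma=\delta/2$, $\beta=\delta/80$, $a=\lceil5k/\delta^2\rceil$ and $r_i=16^{-i}/2$. Let $\mathcal S$ be the disjoint union of a set $\mathcal A$ of size $a$, the set $\mathcal C=\{0,\dots,k\}$, and $\mathcal K=\{(i,\pm):1\le i\le k\}$. Then $s^*=a+3k+1\le7k/\delta^2$. Define
$$(Dx)_{(i,\pm)}=\gamma(x_i\pm x_{i-1}/8),\qquad q_{(i,\pm)}=1-\gamma\big(r_i+\tfrac12\pm\tfrac1{16}\big)\in[\tfrac34,1].$$
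Let $G$ be symmetric with identity diagonal blocks, $G_{\mathcal{KA}}=q\mathbf 1^\top/a$, $G_{\mathcal{KC}}=D$ and $G_{\mathcal{AC}}=0$. Then
$$\|G-I\|_2^2\le2k/a+\tfrac{65}{32}\gamma^2\le\delta^2.$$

Let $\bar b$ equal $2$ on $\mathcal A$, equal $1$ on $\mathcal K\cup\{0\}$, and equal $1+2\beta$ on $\{1,\dots,k\}$. Choose $\theta^*$ with support exactly $\mathcal S$ and $\|(G\theta^*)_{\mathcal S}-\bar b\|_\infty\le\beta/20$. Then $\|b\|_\infty\le3$.

From now on let $\lambda\in[1-\beta,1+\beta]$. Coordinates outside $\mathcal S$ decouple and have zero solutions, so we omit them. Put $c=b-\lambda u$. Since $\delta/1000=0.08\beta$, we have $|c_j-(\bar b_j-\lambda)|\le\beta/4$ for all $j$. In particular, $c_i\in[\frac34\beta,\frac{13}4\beta]$ for $1\le i\le k$.

**An Auxiliary Program:** Consider
$$\max_v\ c_{\mathcal C}^\top v\quad\text{s.t.}\quad|v_0|\le\tfrac12,\qquad v_i\pm v_{i-1}/8\le r_i\quad(1\le i\le k).\tag{D.1}$$
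It is feasible, and its objective is bounded above. Let $y_i^\pm\ge0$ be optimal multipliers, let $y_0\in\mathbb R$ be the signed multiplier of $|v_0|\le\frac12$, and set $y_{k+1}^\pm=0$. Then
$$c_i=y_i^++y_i^-+(y_{i+1}^+-y_{i+1}^-)/8\quad(i\ge1),\qquad c_0=y_0+(y_1^+-y_1^-)/8.\tag{D.2}$$
Backward induction gives $0<y_i^++y_i^-\le4\beta$ for $i\ge1$. Hence every optimal $v$ lies on the curve
$$\Gamma=\{v:\ |v_0|\le\tfrac12,\ \ v_i/r_i=1-2|v_{i-1}/r_{i-1}|\ \ (1\le i\le k)\}.$$
On $\Gamma$ we have $|v_i|\le r_i$, and $v_k$ is a sawtooth function of $v_0$ with $2^k$ equal pieces. So $v_0$ varies by at most $2^{-k}$ on any convex subset of $\Gamma$.

Also $|y_0-c_0|\le\beta/2$. At $\lambda=1+\beta$ this gives $y_0<0$ and hence $v_0=-\frac12$. At $\lambda=1-\beta$ it gives $y_0>0$ and hence $v_0=\frac12$.

**Embedding:** For an optimal $v$, set $\mu_{\mathcal A}=\mathbf 1$, $\mu_{\mathcal C}=v+\frac12\mathbf 1$ and $\mu_{\mathcal K}=0$. Then $G\mu$ equals $1$ on $\mathcal A$ and lies in $[0,1]$ on $\mathcal C$. On $\mathcal K$,
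$$(G\mu)_{(i,\pm)}=1+\gamma(v_i\pm v_{i-1}/8-r_i)\in[0,1].\tag{D.3}$$
Define $\theta_{(i,\pm)}=y_i^\pm/\gamma$, $\theta_0=(y_0)_+$, $\theta_i=0$ for $1\le i\le k$, and $\theta_{\mathcal A}=c_{\mathcal A}-G_{\mathcal{AK}}\theta_{\mathcal K}$. The entries of $\theta_{\mathcal K}$ lie in $[0,0.1]$, those of $\theta_{\mathcal A}$ lie in $[0.98,1.01]$, and $|y_0|\le2\beta$.

By construction and (D.2), the residual $(b-G\theta)_j$ equals $\lambda u_j$ on $\mathcal A\cup\{1,\dots,k\}$. At $j=0$ it equals $\lambda u_0-(y_0)_->0$. On $\mathcal K$, the bounds just given show that its absolute value is below $1/2$. Complementary slackness for (D.1) now gives (2.3), so $(\theta,\mu)$ is optimal.

Let $\mu'$ be any dual optimum. Applying (2.3) with this $\theta$ gives $\mu'_{\mathcal K}=0$, $\mu'_{\mathcal A}=\mathbf 1$ and $\mu'_{\mathcal C}\ge0$. By dual feasibility and the identity in (D.3), $v'=\mu'_{\mathcal C}-\frac12\mathbf 1$ is feasible for (D.1). The two objectives differ by a constant, so $v'$ is optimal for (D.1).

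The dual solutions before and after a pivot are optimal at the same $\lambda$. They therefore correspond to points of one convex subset of $\Gamma$, and $\mu_0$ changes by at most $2^{-k}$. As $\lambda$ falls from $1+\beta$ to $1-\beta$, $\mu_0$ moves from $0$ to $1$. This takes at least $2^k$ pivots. □

## E Proof of Theorem 4.3

We reverse the argument of Appendix B by constructing a long path with short steps. The instance is drawn at random, and the weights $(u,w)\in[0.9,1.1]^{2d}$ are fixed until the last paragraph. Asymptotic notation refers to $k\to\infty$ and is uniform in the weights.

**Construction:** Let $L=\lceil10^5k\log k\rceil$, where $k$ is the largest integer for which $a:=s^*-k-L\ge80L/\delta^2$. Then $k$ is of order $s^*/\log s^*$ for fixed $\delta$. Split $\mathcal S$ into sets $\mathcal A,\mathcal C,\mathcal K$ of sizes $a,k,L$. As before, we omit the coordinates outside $\mathcal S$.

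Draw the following objects independently:

- an $L\times k$ standard Gaussian matrix $\Gamma$, and set $D=100\sqrt k\,\Gamma/L$;
- vectors $\vartheta$, $q$ and $\tau$, uniform on $[0,10]^k$, $[3,4]^k$ and $[0,2]^L$ respectively.

Let $H$ be symmetric with identity diagonal blocks and
$$H_{\mathcal{CA}}=q\mathbf 1^\top/a,\qquad H_{\mathcal{KA}}=-\tau\mathbf 1^\top/a,\qquad H_{\mathcal{KC}}=D.$$
We use only instances in the event $\mathcal E_0=\{\|D\|_2\le200\sqrt{k/L}\}$, which does not involve the weights. On this event $\|D\|_2=o(1)$, and for large $k$
$$\|H-I\|_2\le\|D\|_2+\sqrt{(16k+4L)/a}\le\delta/2.$$
Set $G=H^{-1}$, $\theta^*_{\mathcal C}=\vartheta$, and $\theta^*_j=3\sqrt{s^*}$ on $\mathcal A\cup\mathcal K$. Then $\|G-I\|_2\le\delta$ and $\|b\|_\infty\le5s^*$.

Let $\bar u$ and $\bar w$ be the averages of $u$ and $w$ over $\mathcal A$, and put $\zeta=w_{\mathcal K}-\bar w\tau$. The $\zeta_j$ are independent and uniform on intervals containing $[-\frac12,\frac12]$, with densities in $[0.45,0.56]$. Let $m^0_j=\mathbb E\operatorname{sign}\zeta_j$.

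With probability $1-o(1)$, the event $\mathcal E_0$ holds together with
$$\|Dv\|_1\ge50\sqrt k\|v\|_2\ \ \forall v,\qquad\|D^\top w_{\mathcal K}\|_\infty\le1,\qquad\|D^\top(u_{\mathcal K}\circ m^0)\|_2\le\frac{\sqrt k}{(\log k)^{1/4}}.\tag{E.1}$$
Indeed, $\mathcal E_0$ is the standard Gaussian bound $\|\Gamma\|_2\le2\sqrt L$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{\|v\|_2=1}\big|\|\Gamma v\|_1-L\sqrt{2/\pi}\big|\le4\sqrt{kL}=o(L),$$
which implies the first claim of (E.1). The vectors in the other two claims have centered Gaussian entries of variance at most $0.121/\log k$. These claims follow from a union bound and Markov's inequality, respectively. Fix such a $D$.

**Reduction:** Let $\lambda\in[\frac12,1]$ and $t=1/\lambda$. Every feasible $\theta$ satisfies $\|\theta-\theta^*\|_2\le1.1\|H\|_2\sqrt{s^*}<3\sqrt{s^*}$, so it is positive on $\mathcal A\cup\mathcal K$. By (2.3), $G\mu=w$ on $\mathcal A\cup\mathcal K$ for every dual optimum.

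The remaining variable is $x=(G\mu)_{\mathcal C}$, which ranges over $Q=\{x:|x|\le w_{\mathcal C}\}$. For every $x\in Q$,
$$\mu_{\mathcal A}=w_{\mathcal A}+\frac{q^\top x-\tau^\top w_{\mathcal K}}a\mathbf 1>0,\qquad\mu_{\mathcal C}=x+\bar wq+D^\top w_{\mathcal K}>0,\qquad\mu_{\mathcal K}=\zeta+Dx.$$
Since $b^\top\mu=\theta^{*\top}G\mu$, the dual program is equivalent to
$$V(c)=\max_{x\in Q}\{c^\top x-R(x)\},\qquad R(x)=\sum_{j\in\mathcal K}u_j|\zeta_j+D_jx|,$$
at $c=c(t):=t\vartheta-\bar uq-u_{\mathcal C}$. Note that $\|c(t)\|_\infty\le20$.

The function $V$ is convex and piecewise affine. Inside each cell the maximizer $x(c)=\nabla V(c)$ is unique. Almost surely the line $c(t)$ crosses walls transversally and misses their boundaries. Let $P_0$ be the number of jumps of $x(c(t))$ for $t\in(1,2)$, and let $\Sigma$ be their total Euclidean length. Each jump needs a pivot, so $P(u,w)\ge P_0$.

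**Lemma E.1.** For large $k$, $\mathbb E\,\Sigma\ge k/320$.

*Proof.* Fix $t$ and write $c=c(t)$. Its coordinates are independent, and each has density $1/(10t)\ge1/20$ on $[-2,2]$. Let $p_t$ be the joint density.

Put $x'=w_{\mathcal C}\circ\operatorname{sign}c$ and $\psi=D^\top(u_{\mathcal K}\circ\operatorname{sign}(\zeta+Dx'))$, a subgradient of $R$ at $x'$. Given $c$, the signs are independent, and the mean of the $j$-th differs from $m_j^0$ by at most $2|D_jx'|$. Splitting $\psi$ into its mean and fluctuation and using (E.1), we get
$$\mathbb E\|\psi\|_2\le o(\sqrt k)+2.2\|D\|_2^2\|w_{\mathcal C}\|_2+1.1\sqrt k\|D\|_2=o(\sqrt k).$$
Optimality of $x(c)$ gives $c^\top(x'-x(c))\le R(x')-R(x(c))\le2.2\sqrt k\|\psi\|_2$. Therefore
$$\sum_i\mathbb E\big[w_i|c_i|-c_ix_i(c)\big]=o(k),\tag{E.2}$$
and each expression in brackets is nonnegative.

The function $x_i(c)$ is nondecreasing in $c_i$. Let $Y_i$ be its increase as $c_i$ runs over $(-2,2)$ with $c_{-i}$ fixed. Restricting the $i$-th expectation in (E.2) to $1<|c_i|<2$ shows that it is at least $\frac1{20}\mathbb E[2w_i-Y_i]$. Hence
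$$\sum_i\mathbb E\,Y_i\ge1.8k-o(k)\ge k.\tag{E.3}$$

For fixed $\vartheta$ and a wall $F$, the map $(t,c)\mapsto\bar uq=t\vartheta-u_{\mathcal C}-c$ on $(1,2)\times F$ has Jacobian $|n_F^\top\vartheta|$. Thus
$$\mathbb E[\Sigma\mid\zeta]=\int_1^2\sum_F\Delta_F\Big(\int_Fp_t(c)\,\mathbb E\big[|n_F^\top\vartheta|\ \big|\ c(t)=c\big]\Big)\,dt.$$
Given $c(t)=c$, the $\vartheta_i$ are independent and uniform on intervals of lengths $l_i$, with $l_i=\bar u/t\ge0.45$ when $|c_i|<2$. By symmetry about the midpoints, Jensen's inequality and Khintchine's inequality, the conditional expectation is at least
$$\frac1{4\sqrt3}\Big(\sum_in_{F,i}^2l_i^2\Big)^{1/2}\ge\frac1{16}\sum_in_{F,i}^2\,\mathbb 1(|c_i|<2).$$
Apply Lemma B.1 for each $i$ with $\phi=p_t\,\mathbb 1(|c_i|<2)$. Together with (E.3), this gives $\mathbb E\,\Sigma\ge\frac1{16}\cdot\frac1{20}\cdot k$. □

**Lemma E.2.** For large $k$, $\mathbb E\,\Sigma\le\mathbb E\,P_0/(4\sqrt k)$.

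*Proof.* The *pattern* $\Pi$ of a point $x\in Q$ records the signs, in $\{-,0,+\}$, of the residuals $\zeta_j+D_jx$, and the facets of $Q$ that contain $x$. The set of $c$ for which $x$ is optimal is $\partial R(x)$ plus the normal cone of $Q$ at $x$. This is a polyhedron $C_\Pi$ that depends on $\Pi$ but not on $\zeta$.

For almost every $\zeta$, the facets and zero-residual hyperplanes through any one point have linearly independent normals. The cells of $V$ are then the sets $C_\Pi$ for the patterns $\Pi$ that occur and have exactly $k$ such equalities.

Condition on $\vartheta$ and $q$. Call a pattern with $k$ independent equalities *eligible* if $c(t)$ leaves $C_\Pi$ at a time $t_\Pi\in(1,2)$. Let $v$ be the outer unit normal of the exit facet. Neither eligibility nor $v$ depends on $\zeta$. The jumps correspond one-to-one to the eligible patterns that occur, and each jump $\Delta$ is a positive multiple of its $v$. It suffices to prove that
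$$\mathbb P\big(\|\Delta\|_2>\ell\ \big|\ \Pi\text{ occurs}\big)\le e^{-4\ell\sqrt k}\qquad(\ell>0).\tag{E.4}$$

Let $x$ be the point with pattern $\Pi$. The segment $[x,x+\Delta]$ is optimal at $t_\Pi$, so $R$ is affine on it. In particular, no residual takes both signs on it. Let $Z$ be the set of $j$ for which the residual at $x$ and $D_jv$ have strictly opposite signs. Differentiating along $v$ gives
$$\sum_ju_j|D_jv|-2\sum_{j\in Z}u_j|D_jv|=c(t_\Pi)^\top v\le20\sqrt k.$$
By (E.1), $\sum_{j\in Z}|D_jv|\ge(45-20)\sqrt k/2.2\ge11\sqrt k$.

Condition further on those $\zeta_j$ whose residual is zero. They determine $x$. The other $\zeta_j$ remain independent, and each is conditioned only on the sign of its residual.

If $x+\ell v\notin Q$, then $\|\Delta\|_2\le\ell$. Otherwise, remove from $Z$ all $j$ with $|D_jx|>\frac12$ or $|D_j(x+\ell v)|>\frac12$. There are $O(k\|D\|_2^2)$ such indices. By Cauchy–Schwarz they contribute $O(\sqrt k\|D\|_2^2)=o(\sqrt k)$ to the last sum. The remaining set $Z'$ therefore satisfies $\sum_{j\in Z'}|D_jv|\ge10\sqrt k$.

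For $j\in Z'$, the value $-\zeta_j$ lies strictly between $D_jx$ and $D_j(x+\ell v)$ with conditional probability at least $0.45\,\ell|D_jv|$. In that case the residual changes sign before the step reaches length $\ell$, so $\|\Delta\|_2\le\ell$. Independence now gives (E.4). □

The two lemmas give $\mathbb E[P_0\mid D]\ge k^{3/2}/80$ whenever $\mathcal E_0$ and (E.1) hold. So for large $k$ and every fixed $(u,w)$,
$$\mathbb E\big[P(u,w)\,\mathbb 1_{\mathcal E_0}\big]\ge k^{3/2}/160,$$
where the expectation is over the instance. Average over the given distribution of the weights and exchange the two expectations. Some instance in $\mathcal E_0$ then has at least $k^{3/2}/160$ expected pivots. Since $k$ is of order $s^*/\log s^*$, the theorem follows. □
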